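# Sharp Thresholds for Approximating One Matrix in Terms of Another Under a Smallest-Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many dictionary columns a polynomial-time algorithm needs in order to compete with $k$ columns that approximate a target matrix. Let the dictionary columns have length at most 1, and let the target have spectral norm at most 1. Suppose some $k$ columns capture target energy at least $\tau k$, and their Gram matrix has smallest eigenvalue at least $\lambda>0$. We give a deterministic algorithm that captures a fraction $\varphi<1$ of their energy, up to an arbitrarily small error, with

$$\left\lceil k\cdot\frac{\varphi(1-\lambda\tau\varphi)}{\lambda(1-\varphi)}\right\rceil+1$$

columns. For all fixed $\lambda,\tau,\varphi\in(0,1)$, reducing the coefficient of $k$ by any constant is NP-hard. The dependence on $\tau$ measures exactly how much is gained by having many targets. We also show that if the Gram matrix of the whole dictionary has smallest eigenvalue at least $\lambda_0\in(0,1)$, then the approximation threshold for the energy captured by $k$ columns is $\lambda_0$, unless P = NP.

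## 1 Introduction

Let $X=(x_1\dots x_n)$ be an $m\times n$ dictionary and let $Y$ be an $m\times N$ target. For a set $S$ of columns, let $X_S$ be the matrix they form and let $P_S$ be the orthogonal projection on their span. The error and the *gain* of $S$ are

$$E(S)=\min_A\|Y-X_SA\|_F^2,\qquad g(S)=\|Y\|_F^2-E(S)=\|P_SY\|_F^2. \tag{1}$$

We scale so that $\|x_i\|\le1$ and $\|Y\|_2\le 1$. An algorithm is compared with a reference selection $S^*$ of $k$ columns, described by three parameters:

$$X_{S^*}^TX_{S^*}\succeq\lambda I,\qquad g(S^*)\ge\tau k,\qquad X^TX\succeq\lambda_0I. \tag{2}$$

Here $\lambda>0$ and $0\le\lambda_0\le\lambda$. Taking $\lambda_0=0$ puts no condition on the rest of the dictionary. The parameter $\tau\in[0,1]$ counts the target directions captured per selected column. Its two extremes are familiar:

- When $N=1$ we have $\tau\le1/k$. This is subset selection in regression.
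- When $\tau=1$ the reference columns lie in the column space of $Y$, and equally good columns can be found by testing each column separately. This is the idea behind MUSIC. See, e.g., (Davies and Eldar 2012; Lee, Bresler, and Junge 2012).

For $N=1$ the problem is NP-hard (Natarajan 1995) and hard to approximate (Çivril 2011; Foster, Karloff, and Thaler 2015). Das and Kempe (2011) proved that forward selection obtains a fraction $1-e^{-\gamma}$ of the optimal gain. Their submodularity ratio $\gamma$ is at least a restricted smallest eigenvalue, and hence at least $\lambda_0$. For general weakly submodular functions given by an oracle, this fraction is optimal (Harshaw et al. 2019). Tradeoffs between accuracy and the number of columns appear in (Shalev-Shwartz, Srebro, and Zhang 2010; Axiotis and Sviridenko 2020). Under a small-set expansion hypothesis, Lin, Mirrokni, and Woodruff (2026) ruled out a sparsity overhead that is a sublinear power of the restricted condition number. Their parameter also involves the largest eigenvalue, so their result and ours do not imply each other.

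For general $N$, greedy methods were analyzed in (Tropp, Gilbert, and Strauss 2006; Çivril and Magdon-Ismail 2012). The result closest to ours is that of Altschuler et al. (2016): greedy selection of $16k/(\varepsilon\lambda)$ columns captures a fraction $1-\varepsilon$ of the optimal gain. They showed that this is tight for greedy selection, up to a constant.

Wan and Schweitzer (2021) introduced a best-first search for the general case, guided by an eigenvalue lower bound on the error. It can find the optimum, but it has no polynomial bound on its running time. Their experiments show that search improves on greedy selection, and they stress that the general case does not reduce to $N=1$. This raises two questions. How accurate can any efficient method be? How does the answer change with the number of targets?

We answer both in terms of the function

$$\rho^*(\varphi)=\tau\varphi+\frac{(1-\lambda\tau)\,\varphi}{\lambda(1-\varphi)+\lambda_0\varphi}. \tag{3}$$

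### 1.1 The main contributions

- A deterministic polynomial-time algorithm that captures a fraction $\varphi$ of $g(S^*)$, up to an arbitrarily small error, with $\lceil k\rho^*(\varphi)\rceil+1$ columns.
- A proof that for $\lambda_0=0$ and all $\lambda,\tau,\varphi\in(0,1)$ it is NP-hard to improve on $\rho^*$.
- The same conclusion for a single target, with $\tau=0$ in (3), for all $0\le\lambda_0\le\lambda<1$ with $\lambda>0$.
- As a consequence, the worst-case gap between the lower and upper bounds of Wan and Schweitzer cannot be narrowed in polynomial time, even for $k$ orthonormal targets, unless P = NP.

## 2 The algorithm

The algorithm is shown in Figure 1. It first weights the dictionary by maximizing a concave function $\Psi$. It then descends the graph of subsets, guided by a heuristic $f$, and never backtracks. It does not need to know $k$, $\lambda$ or $\tau$.

```
Input:  X, Y, a budget r, and λ0 ≥ 0 with XᵀX ⪰ λ0·I.
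Output: a set S of at most r columns.
1  Compute weights w that nearly maximize Ψ(w).
2  Form M from w. If rank(M) ≤ r, return a basis
   chosen from the columns of positive weight.
3  Set S to the empty set.
4  while |S| < r do
5      Among the columns i of positive weight outside
       the span of S, add one that minimizes f(S ∪ {i}).
6  end
```

Figure 1: The selection algorithm.

Several ingredients are known. We use a perspective relaxation (Frangioni and Gentile 2006; Pilanci, Wainwright, and El Ghaoui 2015); see (Yi and Li 2026) for recent relaxation-based algorithms. We round it by volume sampling (Deshpande et al. 2006), derandomized as in (Deshpande and Rademacher 2010; Guruswami and Sinop 2012). Determinantal rounding of convex programs is used in experimental design (Nikolov, Singh, and Tantipongpipat 2019). Penalizing a column by its distance from the target space appears in (Zheng et al. 2012). For $\tau=\lambda_0=0$, a bound like ours also follows from Maurey's sampling argument; see (Shalev-Shwartz, Srebro, and Zhang 2010).

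## 3 The weights and the heuristic function

For weights $w_i\ge0$ with $\lambda_0w_i<1$, define

$$z_i=\frac{w_i}{1-\lambda_0w_i},\qquad M=\sum_iz_ix_ix_i^T,\qquad \Phi(w)=\operatorname{tr}\big(Y^TM(I+M)^{-1}Y\big).$$

The matrix $M(I+M)^{-1}$ is the expected projection under a determinantal point process (Mutný, Dereziński, and Krause 2020). We charge each column only for the part of it that misses the target:

$$c_i=\|x_i\|^2-\|Y^Tx_i\|^2\ge0,\qquad \Psi(w)=\min\Big\{\Phi(w),\ r-1-\sum_ic_iw_i\Big\}. \tag{4}$$

Suppose $\operatorname{rank}M\ge r$. *Volume sampling* draws a set $S$ of size $r$ with probability proportional to $\det(X_S^TX_S)\prod_{i\in S}z_i$. The heuristic at a node $T$ is the expected error of a random completion:

$$f(T)=\mathbb E\,[\,E(S)\mid T\subseteq S\,]. \tag{5}$$

### 3.1 The three theorems

All inputs are rational.

**Theorem 1 (the guarantee).** *Given $\varepsilon>0$, the algorithm can be run deterministically in time polynomial in the input length and $\log(1/\varepsilon)$. For every $S^*$ satisfying (2), and every $\varphi\in(0,1)$ with $r\ge1+k\rho^*(\varphi)$, its output satisfies*

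$$g(S)\ge\varphi\, g(S^*)-\varepsilon .$$

**Theorem 2 (optimality for many targets).** *Fix $\lambda,\tau,\varphi,\varepsilon\in(0,1)$ and*

$$0<\rho<\frac{\varphi(1-\lambda\tau\varphi)}{\lambda(1-\varphi)},$$

*which is (3) with $\lambda_0=0$. Consider inputs $X,Y,k$ where $\|x_i\|\le1$ and $Y$ has $N\le(1+\varepsilon)\tau k$ orthonormal columns. It is NP-hard to distinguish the following cases:*

**a.** *Some $k$ columns $S^*$ satisfy $X_{S^*}^TX_{S^*}\succeq\lambda I$ and $g(S^*)\ge\tau k$.*

**b.** *Every set $S$ of at most $\rho k$ columns has $g(S)<\varphi\tau k$.*

**Theorem 3 (optimality for one target).** *Fix $\lambda,\varphi\in(0,1)$, $\lambda_0\in[0,\lambda]$ and*

$$0<\rho<\frac{\varphi}{\lambda(1-\varphi)+\lambda_0\varphi},$$

*which is (3) with $\tau=0$. Consider inputs $X,y,k$ where $y$ is a nonzero vector, $\|x_i\|\le1$ and $X^TX\succeq\lambda_0I$. For some constant $g_0>0$ it is NP-hard to distinguish the following cases:*

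**a.** *Some $k$ columns $S^*$ satisfy $X_{S^*}^TX_{S^*}\succeq\lambda I$ and $g(S^*)\ge g_0\|y\|^2$.*

**b.** *Every set $S$ of at most $\rho k$ columns has $g(S)<\varphi g_0\|y\|^2$.*

Theorem 1 is proved in Sections 4 and 5. Theorems 2 and 3 are proved in Section 6.

## 4 Efficient calculation

### 4.1 The weights

**Lemma 1.** *The function $\Psi$ is concave, and $M(I+M)^{-1}\preceq\sum_iw_ix_ix_i^T$.*

**Proof:** Let $a_i$ denote row $i$ of $A$. The ridge regression formula gives

$$\|Y\|_F^2-\Phi(w)=\min_A\Big[\|Y-XA\|_F^2-\lambda_0\|A\|_F^2+\sum_i\frac{\|a_i\|^2}{w_i}\Big],$$

where $a_i=0$ if $w_i=0$. The first two terms together are convex in $A$, because $X^TX\succeq\lambda_0I$. The last term is jointly convex in $(A,w)$. Hence $\Phi$ and $\Psi$ are concave.

For the second claim, discard the columns of weight zero and put $W=\operatorname{diag}(w)$. Then

$$M(I+M)^{-1}=X(X^TX-\lambda_0I+W^{-1})^{-1}X^T\preceq XWX^T.\qquad\blacksquare$$

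Let $\underline\lambda>0$ be a lower bound on the nonzero eigenvalues of all the matrices $X_S^TX_S$. Standard determinant bounds give such a number with polynomially many bits. In Line 1 we maximize $\Psi$ over the box

$$0\le w_i\le w_{\max}=\frac1{\lambda_0+\varepsilon\underline\lambda/(2n)}.$$

On this box $\Psi$ can be evaluated in rational arithmetic, and its Lipschitz constant has polynomially many bits. The ellipsoid method therefore finds a point within $\varepsilon/2$ of the maximum in polynomial time (Grötschel, Lovász, and Schrijver 1988).

### 4.2 The heuristic

For a matrix, $e_r$ denotes the sum of its principal $r\times r$ minors. For a list of numbers, it denotes the $r$th elementary symmetric polynomial. The next lemma is a standard identity for volume sampling.

**Lemma 2.** *Let $M$ have rank at least $r$, eigenvalues $\sigma_j$ and orthonormal eigenvectors $v_j$. Let $\sigma_{-j}$ be the list of eigenvalues without $\sigma_j$. For every symmetric $C$,*

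$$\mathbb E\operatorname{tr}(CP_S)=\frac{d}{dt}\Big|_{t=0}\log e_r\big((I+tC)M\big)=\sum_j\frac{\sigma_je_{r-1}(\sigma_{-j})}{e_r(\sigma)}\,v_j^TCv_j. \tag{6}$$

**Proof:** By the Cauchy–Binet formula,

$$\sum_{|S|=r}\det\big(X_S^T(I+tC)X_S\big)\prod_{i\in S}z_i=e_r\big((I+tC)M\big).$$

Each nonzero term on the left has logarithmic derivative $\operatorname{tr}(CP_S)$ at $t=0$. This gives the first equality. Expanding the principal minors in the basis $(v_j)$ gives the second. ∎

Conditioned on $T\subseteq S$, the set $S\setminus T$ is a volume sample of size $r-|T|$ from the columns $(I-P_T)x_i$. So $E(T)-f(T)$ is given by (6), with $C=YY^T$, size $r-|T|$, and matrix $(I-P_T)M(I-P_T)$. The middle expression in (6) can be computed exactly in polynomial time from characteristic polynomials.

## 5 Correctness

We need one fact about sums of independent Bernoulli variables.

**Theorem 4 (Darroch 1964).** *The distribution of such a sum is unimodal, and each mode differs from the mean by less than 1.*

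**Lemma 3.** *Let $t>0$ and $Q_t=tM(I+tM)^{-1}$. If $\operatorname{tr}Q_t\le r-1$, then Lines 2–6 return a set with $g(S)\ge\operatorname{tr}(Y^TQ_tY)$.*

**Proof:** If the algorithm stops at Line 2, then $P_S\succeq Q_t$ and we are done. Otherwise we may assume $t=1$, since rescaling $M$ does not change volume sampling.

Fix $j$. Consider a sum of independent Bernoulli variables with means $\sigma_i/(1+\sigma_i)$, for $i\ne j$. It equals $b$ with probability proportional to $e_b(\sigma_{-j})$, and its mean is at most $r-1$. Theorem 4 gives $e_r(\sigma_{-j})\le e_{r-1}(\sigma_{-j})$. Hence

$$e_r(\sigma)=\sigma_je_{r-1}(\sigma_{-j})+e_r(\sigma_{-j})\le(1+\sigma_j)\,e_{r-1}(\sigma_{-j}).$$

By (6), the expected gain is at least $\operatorname{tr}(Y^TQ_1Y)$.

The value $f(T)$ is an average of the values at the children of $T$. So $f$ never increases in Line 5, and the final gain is at least the expected gain. ∎

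**Proof of Theorem 1:** We first show that $g(S)\ge\Psi(w)$ for the computed weights $w$. We may assume $\Psi(w)>0$. Since $\Psi(w)\le\Phi(w)$, some $t\in(0,1]$ satisfies $\operatorname{tr}(Y^TQ_tY)=\Psi(w)$. We have $I-YY^T\succeq0$ and $Q_t\preceq Q_1$, so Lemma 1 gives

$$\operatorname{tr}Q_t=\Psi(w)+\operatorname{tr}\big((I-YY^T)Q_t\big)\le\Psi(w)+\sum_ic_iw_i\le r-1 .$$

Lemma 3 now gives $g(S)\ge\Psi(w)$.

It remains to exhibit a good point in the box. The function $\rho^*$ is nonincreasing in $\tau$, so we may take $\tau=g(S^*)/k$. Put

$$\zeta=\frac{\varphi}{\lambda(1-\varphi)+\lambda_0\varphi},$$

and let $w^*$ equal $\zeta$ on $S^*$ and 0 elsewhere. From $X_{S^*}X_{S^*}^T\succeq\lambda P_{S^*}$ we obtain

$$\Phi(w^*)\ge\frac{\lambda}{\lambda+1/\zeta-\lambda_0}\,g(S^*)=\varphi g(S^*),\qquad\sum_{i\in S^*}c_i\le k(1-\lambda\tau).$$

The assumption on $r$ then gives $r-1-\sum_ic_iw_i^*\ge\tau\varphi k$. Therefore $\Psi(w^*)\ge\varphi g(S^*)$.

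If $\zeta>w_{\max}$, use $w_{\max}$ in place of $\zeta$. The cost does not increase, and $\Phi\ge g(S^*)/(1+\varepsilon/(2n))\ge g(S^*)-\varepsilon/2$. In both cases Line 1 finds weights with $\Psi(w)\ge\varphi g(S^*)-\varepsilon$. ∎

## 6 Bounds on all efficient algorithms

### 6.1 Label cover

A label cover instance is a simple bipartite graph with left vertices $v\in\mathcal L$ of degree $q$ and right vertices $j\in\mathcal R$ of degree $d$. Each edge $e=(v,j)$ has a map $\pi_e$ from left labels to right labels. Labels $a$ at $v$ and $\ell$ at $j$ satisfy $e$ if $\pi_e(a)=\ell$.

**Theorem 5 (Arora et al. 1998; Raz 1998; Feige 1998).** *For each $\kappa>0$ there are constant degrees and constant label sets for which it is NP-hard to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where every labeling satisfies at most a fraction $\kappa$ of the edges.*

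Given numbers $t_{v,a}\ge0$, define

$$t_v=\sum_at_{v,a},\qquad t_{e,\ell}=\sum_{a:\,\pi_e(a)=\ell}t_{v,a}\quad\text{for }e=(v,j),\qquad U_j=\max_\ell\frac1d\sum_{e\ni j}\sqrt{t_{e,\ell}}.$$

**Lemma 4.** *In a NO instance, if $\sum_vt_v\le\rho|\mathcal L|$, then the average of $U_j$ over $\mathcal R$ is at most $\sqrt{\rho\kappa}$.*

**Proof:** Give each $j$ a label $\ell_j$ that attains $U_j$. Let $\kappa_v$ be the largest fraction of edges at $v$ that one left label then satisfies. The average of $\kappa_v$ is at most $\kappa$.

Over the edges $e=(v,j)$ at $v$, the average of $t_{e,\ell_j}$ is at most $t_v\kappa_v$. So the average of its square root is at most $\sqrt{t_v\kappa_v}$. Now average over $v$, and use regularity and the Cauchy–Schwarz inequality. ∎

**Rational entries.** We describe both dictionaries with real entries. The entries come from a finite set that does not depend on the instance. Each row and column has a bounded number of nonzeros, and $X^TX$ is bounded below by a positive constant. Rounding to a sufficiently fine constant precision therefore changes $X$, and every $P_S$, by an arbitrarily small amount in spectral norm. Both proofs leave slack that absorbs this change.

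### 6.2 One target

This case is simpler, and it shows the mechanism. Each column has a small useful component and a large useless one. The useless components cancel when the labels agree.

**Proof of Theorem 3:** Increase $\lambda_0$ and $\lambda$ slightly, so that $0<\lambda_0<\lambda<1$ and the strict bound on $\rho$ still holds. This leaves room to shrink and round the columns at the end. Put $\lambda'=\lambda-\lambda_0$, $\mu=1-\lambda_0$ and $k=|\mathcal L|$.

Take the following mutually orthogonal objects:

- a unit vector $y_j$ for each $j\in\mathcal R$;
- a copy $W_{j\ell}$ of $\mathbb R^d$ for each pair $(j,\ell)$, with coordinates indexed by the edges at $j$;
- a private unit vector $\omega_{v,a}$ for each pair $(v,a)$.

Let $\xi_{e,\ell}\in W_{j\ell}$ be the coordinate vector of $e$ minus $\mathbf 1/d$. Define

$$b_{e,\ell}=\sqrt{\lambda'/d}\;y_j+\sqrt\mu\,\xi_{e,\ell},\qquad x_{v,a}=\frac1{\sqrt q}\sum_{e\ni v}b_{e,\pi_e(a)}+\sqrt{\lambda_0}\,\omega_{v,a}.$$

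The target is $y=|\mathcal R|^{-1/2}\sum_jy_j$, whose scale is immaterial. We have $X^TX\succeq\lambda_0I$. Since $\lambda'\le\mu$, the columns have length at most 1.

*YES instances.* Select the $k$ columns of a satisfying labeling. For fixed $(j,\ell)$, the Gram matrix of the vectors $b_{e,\ell}$ has eigenvalues $\lambda'$ and $\mu$. The selected columns combine these vectors using orthonormal coefficient vectors. Their Gram matrix is therefore at least $(\lambda'+\lambda_0)I=\lambda I$. Their sum is $\sqrt{\lambda'k}\,y$ plus a private part of squared length $\lambda_0k$. So the gain is at least $\lambda'/\lambda$.

*NO instances.* Let $|S|\le\rho k$, and let $t_{v,a}$ be the indicator of $S$. Fix a small $\delta>0$ and call $j$ *good* if $U_j\le\delta$. For small $\kappa$, Lemma 4 shows that all but a fraction $\delta$ of the right vertices are good. Let $y'$ be the part of $y$ on the good vertices, so that $\|y-y'\|^2\le\delta$. Let $\theta_v$ be the fraction of neighbors of $v$ that are good.

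For coefficients $\beta$ supported on $S$, put $\beta_v=\sum_a\beta_{v,a}$ and $\Sigma=\sum_v\theta_v\beta_v$. Then $\langle y',X\beta\rangle=\sqrt{\lambda'/k}\,\Sigma$.

The component of $X\beta$ in $W_{j\ell}$ is $\sqrt\mu$ times the centered version of the vector with entries

$$u_{e,\ell}=q^{-1/2}\sum_{a:\,\pi_e(a)=\ell}\beta_{v,a}.$$

For good $j$ this vector has at most $\delta d$ nonzero entries. Centering therefore keeps at least a fraction $1-\delta$ of its squared length. Also $\sum_\ell u_{e,\ell}^2\ge\beta_v^2/(qt_v)$ and $\sum_a\beta_{v,a}^2\ge\beta_v^2/t_v$ whenever $t_v>0$. Since $\mu+\lambda_0=1$,

$$\|X\beta\|^2\ge\langle y',X\beta\rangle^2+(1-\delta)\sum_{v:\,t_v>0}\frac{\theta_v\beta_v^2}{t_v}\ge\Big(\frac{\lambda'}k+\frac{1-\delta}{\rho k}\Big)\Sigma^2 .$$

The last step is the Cauchy–Schwarz inequality. It follows that

$$\sqrt{g(S)}\le\sqrt{\frac{\lambda'\rho}{\lambda'\rho+1-\delta}}+\sqrt\delta .$$

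As $\delta\to0$, the square of this bound divided by $\lambda'/\lambda$ tends to $\lambda\rho/(1+\lambda'\rho)$. The assumption on $\rho$ says exactly that this limit is less than $\varphi$. Take $\delta$ small and $g_0$ slightly below $\lambda'/\lambda$. ∎

### 6.3 Many targets: the construction

To match the term $\tau\varphi$ in (3), inconsistent labels must have two effects. The useless components must fail to cancel, and the useful components must overlap as random vectors do. One rotation for each right vertex and label will produce both effects.

Let $\tau$ be rational, and put $\mu=(1-\lambda\tau)/(1-\tau)\ge1$. We choose constants in the following order: a small $\eta>0$, a small $\delta>0$, the soundness $\kappa$, and a large integer $B$. Put

$$s=dB,\qquad k=s|\mathcal R|=qB|\mathcal L|,$$

with $\tau s$ an integer. Constants hidden in $O(\cdot)$ may depend on everything chosen before $B$. They do not depend on $B$, on the size of the instance, or on the selection.

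Take mutually orthogonal spaces $V_j$ of dimension $\tau s$, one for each right vertex, and $W_\alpha$ of dimension $(1-\tau)s$, one for each pair $\alpha=(j,\ell)$. The columns of $Y$ are the coordinate vectors of $V=\bigoplus_jV_j$. Thus $N=\tau k$.

Let $L_\alpha:\mathbb R^s\to V_j\oplus W_\alpha$ send the first $\tau s$ coordinates to $V_j$, multiplied by $\sqrt\lambda$, and the others to $W_\alpha$, multiplied by $\sqrt\mu$. Let $O_\alpha\in SO(s)$ be a rotation, to be chosen later. Index its columns by pairs $(e,i)$ with $e\ni j$ and $1\le i\le B$. Let $b_{e,\ell,i}$ be column $(e,i)$ of $L_\alpha O_\alpha$.

Let $H$ be a $q\times q$ orthogonal matrix with entries at most $\sqrt{2/q}$ in absolute value, such as the discrete cosine transform. At each $v$, index its columns by the edges at $v$. The dictionary has the columns

$$x_{v,a,h,i}=\sum_{e\ni v}H_{h,e}\,b_{e,\pi_e(a),i}+\sqrt\eta\,\omega_{v,a,h,i},\qquad 1\le h\le q,\quad 1\le i\le B, \tag{7}$$

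where the $\omega$'s are private orthonormal vectors.

For a selection $S$, let $Z$ be the matrix $X_S$ without its private rows. Then

$$Z=\sum_\alpha L_\alpha O_\alpha K_\alpha,$$

where the $s\times|S|$ matrices $K_\alpha$ hold the coefficients $H_{h,e}$. The row of all the $L_\alpha$ and the stack of all the $K_\alpha$ both have spectral norm $O(1)$. Define

$$R=(\eta I+ZZ^T)^{-1},\qquad P=I-\eta R=RZZ^T.$$

Let $g_j$ be the trace of $P$ on $V_j$, and let $z_\alpha$ be its trace on $W_\alpha$. Since $X_S^TX_S=Z^TZ+\eta I$, and $0\preceq P\preceq I$ has rank at most $|S|$,

$$g(S)=\sum_jg_j,\qquad\sum_jg_j+\sum_\alpha z_\alpha\le|S|. \tag{8}$$

**Lemma 5.** *In a YES instance, for any rotations, some $k$ columns have Gram matrix at least $\lambda I$ and gain $\tau k\lambda/(\lambda+\eta)$.*

**Proof:** Take a satisfying labeling, with right labels $\ell_j$. At each $v$ select all $qB$ columns of its label. Then $Z$ is $\bigoplus_jL_{j\ell_j}$ times an orthogonal matrix. So $Z^TZ$ has eigenvalues $\lambda$ and $\mu$, and $ZZ^T$ acts as $\lambda I$ on $V$. ∎

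### 6.4 Many targets: random rotations

In this subsection the rotations are independent and Haar distributed. A bar denotes expectation. We use the following concentration inequality.

**Theorem 6 (Meckes 2019, Theorem 5.17).** *Let $F$ be a function of any number of independent Haar matrices in $SO(s)$. Suppose it is $\Lambda$-Lipschitz for the $\ell_2$ sum of the Frobenius distances. Then*

$$\Pr[F\ge\bar F+t]\le\exp\big(-(s-2)t^2/(24\Lambda^2)\big).$$

Fix a NO instance and a selection with $|S|\le\rho k$. Let $t_{v,a}$ be the number of selected columns with first indices $(v,a)$, divided by $qB$. Then $\sum_vt_v\le\rho|\mathcal L|$.

Call $j$ *good* if $\sqrt{\mu/\eta}\;U_j\le\delta$. By Lemma 4, for small $\kappa$ all but a fraction $\delta$ of the right vertices are good. Assume $\delta<\min\{1/4,\,1-\tau\}$, and put

$$\gamma_\delta=\frac{\mu(1-\tau-\delta)}\lambda,\qquad \nu_j=\frac1{\gamma_\delta s}\sum_\ell\bar z_{j\ell}.$$

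The next lemma says that gain at a good vertex must be paid for by dimensions spent in the useless spaces. Its proof uses integration by parts on the rotation group; see, e.g., (Collins, Guionnet, and Maurel-Segala 2009). A related formula for projections on independent random vectors is in (Dereziński et al. 2020).

**Lemma 6.** *For every good $j$,*

$$\frac{\bar g_j}{\tau s}\le\frac{\nu_j}{1+\nu_j}+O(1/s).$$

**Proof:** Fix $\alpha=(j,\ell)$, and drop the subscript from $L$, $O$ and $K$. Define the $s\times s$ matrices

$$\Theta=L^TRZK^T,\qquad C=L^TRL,\qquad D=K(I-Z^TRZ)K^T.$$

Let $\Pi$ project $\mathbb R^s$ on its first $\tau s$ coordinates, and put $p_\alpha=\langle O,\Pi\Theta\rangle=\langle L\Pi OK,\,RZ\rangle$. The definitions give

$$\sum_\ell p_{j\ell}=g_j,\qquad\langle O,(I-\Pi)\Theta\rangle=z_\alpha,$$

$$\operatorname{tr}(\Pi C)=\frac\lambda\eta(\tau s-g_j),\qquad\operatorname{tr}\big((I-\Pi)C\big)=\frac\mu\eta\big((1-\tau)s-z_\alpha\big).$$

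*Step 1: each label contributes little.* The $B$ rows of $K$ that belong to an edge $e$ have squared Frobenius norm at most $2Bt_{e,\ell}$. Their nuclear norm is therefore at most $B\sqrt{2t_{e,\ell}}$. Summing over $e$, the nuclear norm of $K$ is at most $\sqrt2\,sU_j$. Since $\|L\|_2=\sqrt\mu$ and $\|RZ\|_2\le1/(2\sqrt\eta)$,

$$|p_\alpha|\le\delta s,\qquad 0\le z_\alpha\le\delta s. \tag{9}$$

*Step 2: integration by parts.* Differentiating $\Theta$ with respect to $O$ gives

$$d\Theta=C\,(dO)\,D-\Theta\,(dO)^T\Theta.$$

Let $J$ range over the $\binom s2$ skew-symmetric matrices with one entry $1$ above the diagonal, the opposite entry $-1$, and zeros elsewhere. For any matrices $F_1,F_2$, direct expansion gives

$$\sum_JJ^2=-(s-1)I,\qquad\sum_J\langle J,F_1JF_2\rangle=\operatorname{tr}F_1\operatorname{tr}F_2-\langle F_1,F_2\rangle.$$

Let $T$ be $\Pi$ or $I-\Pi$. The expectation of $\langle JO,T\Theta\rangle$ is unchanged when $O$ is replaced by $e^{tJ}O$. Differentiating at $t=0$ gives

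$$0=\mathbb E\big[\langle J^2O,T\Theta\rangle+\langle J,\,TC\,J\,ODO^T\rangle+\langle J,\,T\Theta O^TJ\,\Theta O^T\rangle\big].$$

Now sum over $J$. All the matrices have spectral norm $O(1)$, so the terms $\langle F_1,F_2\rangle$ are $O(s)$. We obtain

$$(s-1)\,\mathbb E\langle O,T\Theta\rangle=\mathbb E\big[\operatorname{tr}(TC)\operatorname{tr}D+\langle O,T\Theta\rangle\langle O,\Theta\rangle\big]+O(s). \tag{10}$$

*Step 3: elimination.* As functions of all the rotations, the matrices $Z$, $R$, $\Theta$, $C$ and $D$ are $O(1)$-Lipschitz in Frobenius norm. Each scalar factor in (10) is the trace of an $s\times s$ matrix, and so is $O(\sqrt s)$-Lipschitz. By Theorem 6 its variance is $O(1)$. We may therefore replace each expected product in (10) by the product of expectations. With $\Delta=\mathbb E\operatorname{tr}D/\eta$, the two choices of $T$ give

$$\bar p_\alpha\,(s-\bar p_\alpha-\bar z_\alpha)=\lambda(\tau s-\bar g_j)\,\Delta+O(s),$$

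$$\bar z_\alpha\,(s-\bar p_\alpha-\bar z_\alpha)=\mu\big((1-\tau)s-\bar z_\alpha\big)\,\Delta+O(s).$$

By (9), $s-\bar p_\alpha-\bar z_\alpha\ge s/2$ and $(1-\tau)s-\bar z_\alpha\ge(1-\tau-\delta)s$. Eliminating $\Delta$ yields

$$\bar p_\alpha=\frac{\lambda(\tau s-\bar g_j)\,\bar z_\alpha}{\mu\big((1-\tau)s-\bar z_\alpha\big)}+O(1)\le(\tau s-\bar g_j)\frac{\bar z_\alpha}{\gamma_\delta s}+O(1).$$

Summing over the constant number of labels gives $\bar g_j\le(\tau s-\bar g_j)\nu_j+O(1)$, which is the claim. ∎

**Lemma 7.** *Let $\rho$ be as in Theorem 2. For small $\delta$ and large $B$, every selection with $|S|\le\rho k$ in a NO instance has expected gain less than $(\varphi-4\delta)\tau k$.*

**Proof:** Put $\varphi'=\varphi-6\delta$. As $\delta\to0$ we have $\gamma_\delta\to(1-\lambda\tau)/\lambda$. So for small $\delta$ we have $\varphi'>0$ and

$$\rho<\tau\varphi'+\gamma_\delta\frac{\varphi'}{1-\varphi'}. \tag{11}$$

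Let the expected gain be $\psi\tau k$, and let $\nu$ be the average of $\nu_j$ over all $j$. Lemma 6, concavity, and the bound $g_j\le\tau s$ at the remaining vertices give $\psi\le\nu/(1+\nu)+2\delta$ for large $B$. Taking expectations in (8) gives $\tau\psi+\gamma_\delta\nu\le\rho$.

If $\psi\ge\varphi-4\delta$, then $\nu\ge\varphi'/(1-\varphi')$, which contradicts (11). ∎

### 6.5 Many targets: a deterministic reduction

It remains to choose rotations that work for all selections at once. A table of constant size will suffice.

**Proof of Theorem 2:** The spectrum of $ZZ^T$ lies in a fixed interval $[0,O(1)]$. Choose a polynomial $Q$ within $\delta$ of $x/(\eta+x)$ on this interval. Let $\tilde g_j$ be the trace of $Q(ZZ^T)$ on $V_j$. Then $|\tilde g_j-g_j|\le\delta\tau s$. Moreover, $\tilde g_j$ depends only on the ball of radius $2\deg Q$ around $j$, and on the rotations and selected columns inside that ball.

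Greedily color the right vertices with $O(1)$ colors, so that the colors within each such ball are distinct. Draw one Haar rotation for each pair of a color and a label. Let $O_{j\ell}$ be the rotation for the color of $j$ and the label $\ell$. Each $\tilde g_j$ then has the same distribution as in Section 6.4.

Over all instances there are $O(1)$ possible balls, counting their colors, edge orders and maps $\pi_e$. Each ball admits $2^{O(B)}$ selections. For each of these, $\tilde g_j$ is $O(\sqrt s)$-Lipschitz. By Theorem 6 it exceeds its mean by $\delta\tau s$ with probability $e^{-\Omega(B^2)}$.

Also, each $\|b_{e,\ell,i}\|^2$ has mean $\lambda\tau+\mu(1-\tau)=1$. It exceeds $1+\eta$ with probability $e^{-\Omega(B)}$, and the table has $O(B)$ columns in total.

For large $B$, a union bound gives a table that avoids all these events. The table does not depend on the instance, so we build it into the reduction. The columns (7) then have squared length at most $1+2\eta$. For every selection and every $j$ we have $g_j\le\bar g_j+3\delta\tau s$, where $\bar g_j$ is the expectation of Section 6.4. By Lemma 7, in a NO instance,

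$$g(S)<(\varphi-\delta)\tau k\qquad\text{whenever }|S|\le\rho k.$$

Finally we adjust the parameters. Run the construction with $\lambda_1>\lambda$, a rational $\tau_1\in(\tau,(1+\varepsilon)\tau]$, and $\varphi_1=\varphi\tau/\tau_1$. Choose them below 1 and close enough to $\lambda,\tau,\varphi$ that the strict bound on $\rho$ still holds. Choose $\eta$ so that

$$\frac{\tau_1\lambda_1}{\lambda_1+\eta}>\tau,\qquad\frac{\lambda_1}{1+3\eta}>\lambda .$$

Divide $X$ by $\sqrt{1+3\eta}$ and round its entries. Lemma 5 gives case **a** for YES instances, and the bound above gives case **b** for NO instances. ∎

## 7 Comparison with earlier guarantees

Nonzero gains are at least exponentially small in a polynomial of the input length, so the additive error in Theorem 1 does not affect approximation ratios. We call $\alpha$ the *threshold* if every constant ratio below $\alpha$ is achievable in polynomial time and every constant ratio above it is NP-hard. When $r=k$, the extra column in Theorem 1 is negligible for large $k$, and bounded $k$ is handled by enumeration.

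### 7.1 A well-conditioned dictionary

Let $\lambda=\lambda_0\in(0,1)$. Then $\rho^*(\varphi)=\varphi/\lambda_0$, and every selection qualifies as $S^*$ with $\tau=0$. By Theorems 1 and 3, **the threshold for the gain of $k$ columns is $\lambda_0$**. The bound of Das and Kempe, expressed through the same parameter, is $1-e^{-\lambda_0}$.

Letting $\varphi\to1$ shows that $\lceil k/\lambda_0\rceil+1$ columns match the error of the best $k$ columns, up to an exponentially small term. It is NP-hard to replace $1/\lambda_0$ by any smaller constant.

### 7.2 The effect of the parameter $\tau$

Let $\lambda_0=0$ and $\lambda,\tau\in(0,1)$. Solving $\rho^*(\varphi)=1$ gives the threshold for $k$ columns, relative to reference selections satisfying (2):

$$\alpha(\lambda,\tau)=\frac{2\lambda}{1+\lambda+\sqrt{(1+\lambda)^2-4\lambda^2\tau}}.$$

For one target the threshold is $\lambda/(1+\lambda)$. Table 1 shows some values.

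| | one target | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|
| $\lambda=0.5$ | 0.333 | 0.354 | 0.376 |
| $\lambda=0.9$ | 0.474 | 0.544 | 0.659 |
| $\lambda\to1$ | 0.500 | 0.586 | 0.760 |

Table 1: Thresholds with a budget of $k$ columns.

To capture a fraction $1-\varepsilon$, the coefficient of $k$ is asymptotic to $(1/\lambda-\tau)/\varepsilon$ as $\varepsilon\to0$. The greedy bound of Altschuler et al. is $16/(\lambda\varepsilon)$. Many targets thus lower the coefficient of $1/\varepsilon$ by exactly $\tau$.

### 7.3 The eigenvalue heuristic

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$, and let $Y$ have $k$ orthonormal columns. It is NP-hard to distinguish the case where some $k$ columns have error at most $\varepsilon k$ from the case where every set of at most $Ck$ columns has error at least $(1-\varepsilon)k$.*

**Proof:** Apply Theorem 2 with $\tau=1-\varepsilon$, $\varphi=\varepsilon$, $\rho=C$ and $\lambda$ sufficiently small. Then $N<k$. Add $k-N$ orthonormal target columns in new coordinates. ∎

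For such targets, the lower and upper bounds of Wan and Schweitzer at the root are $0$ and $k$. Both ignore the dictionary. By Corollary 1, unless P = NP, no efficiently computable bounds always confine the optimal error to an interval shorter than $(1-2\varepsilon)k$. Zero error can be detected for these targets by MUSIC. So, without conditioning assumptions, that test has no efficient worst-case extension to any constant level of noise.

## 8 Concluding remarks

We determined how many columns an efficient algorithm needs to capture a given fraction of the gain of a well-conditioned selection, assuming P ≠ NP. One algorithm attains the bound throughout. It solves a concave program and then follows a single path in the subset graph.

The matching lower bounds cover $\lambda_0=0$ with any $\tau\in(0,1)$, and a single target with any $\lambda_0\le\lambda<1$. We have not proved that (3) is optimal when $\lambda_0$ and $\tau$ are both positive constants. The results concern worst-case gain, and they do not give a multiplicative approximation of the error with $k$ columns. We have not evaluated the algorithm experimentally.
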